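# A Determinant Proof of the Disjoint Decomposition Theorem for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Martin–Randall decomposition theorem in the form due to Madras and Yuen [5], for reversible chains on general state spaces with countably many pieces. The proof consists of evaluating one $2\times2$ determinant. It raises the constant from $1/3$ to $1/2$ in general, and from $1/2$ to $1$ for positive semidefinite chains. Both new constants are best possible.

*Key words and phrases:* reversible Markov chain, spectral gap, decomposition, Dirichlet form.

*2020 Mathematics Subject Classification:* Primary 60J05; secondary 65C05.

## 1 Introduction

In this paper, we reprove and sharpen Theorem 2.1 of Madras and Yuen [5], which extends a theorem of Martin and Randall [6]. Given a partition of the state space, it bounds the spectral gap of a reversible chain from below by a constant times the product of the gap between the pieces and the worst gap within a piece.

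The proof in [5] rests on a theorem of Caracciolo, Pelissetto and Sokal [1, 4]. Ours uses only the definition of the gap and the fact that the determinant of a symmetric $2\times 2$ matrix is the product of its eigenvalues. The same argument also yields the decomposition theorem of Jerrum et al. [2].

### 1.1 Spectral Gaps.

Let $P$ be a Markov kernel on a measurable space $\Omega$, reversible with respect to a probability measure $\pi$. Thus the measure $\pi(dx)P(x,dy)$ is symmetric, and both its marginals equal $\pi$. Inner products and norms are those of the real space $L^2(\pi)$. The Dirichlet form of $P$ is the symmetric bilinear form $\mathcal E(u,v)=\langle u,v\rangle-\langle u,Pv\rangle$. We write

$$
\mathcal E(f)=\mathcal E(f,f)=\frac12\iint (f(x)-f(y))^2\,\pi(dx)P(x,dy). \tag{1}
$$

The spectral gap is

$$
\operatorname{Gap}(P)=\inf\Big\{\mathcal E(f):\ \int f\,d\pi=0,\ \|f\|=1\Big\}.
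$$

For all $f\in L^2(\pi)$ we have

$$
0\le \mathcal E(f)\le M\|f\|^2 \tag{2}
$$

with $M=2$, by (1) and the inequality $(s-t)^2\le 2s^2+2t^2$. If $P$ is positive semidefinite, meaning that $\langle f,Pf\rangle\ge0$ for all $f$, then (2) holds with $M=1$.

## 2 Proofs of Disjoint Decomposition Theorems

Fix a finite or countable partition $\{A_i\}_{i\in I}$ of $\Omega$ into measurable sets of positive measure. The *restriction chain* on $A_i$ follows $P$, but stays in place whenever $P$ would exit $A_i$:

$$
P_{[A_i]}(x,B)=P(x,B)+1_{\{x\in B\}}P(x,A_i^c),\qquad x\in A_i,\ B\subset A_i .
$$

The *projection chain* on $I$ is

$$
\bar P(i,j)=\frac1{\pi(A_i)}\int_{A_i}P(x,A_j)\,\pi(dx).
$$

These chains are reversible with respect to $\pi(\,\cdot\mid A_i)$ and $\bar\pi(i)=\pi(A_i)$, respectively. Put

$$
\bar\lambda=\operatorname{Gap}(\bar P),\qquad \lambda=\inf_{i\in I}\operatorname{Gap}(P_{[A_i]}).
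$$

A piece on which every measurable function is almost surely constant, such as a single point, has no gap and is left out of the infimum. So that $\bar\lambda$ and $\lambda$ are defined, we assume that there are at least two pieces and that not all of them are left out. (In the excluded cases, whichever of $\bar\lambda,\lambda$ is defined equals $\operatorname{Gap}(P)$. Hence Theorem 2.1 also holds, without exception, under the common convention that an undefined gap equals $1$.)

**Theorem 2.1 (Sharp Martin–Randall Disjoint Decomposition).** *For a reversible chain $P$ and a partition as above,*

$$
\operatorname{Gap}(P)\ \ge\ \frac12\operatorname{Gap}(\bar P)\,\inf_{i\in I}\operatorname{Gap}(P_{[A_i]}). \tag{3}
$$

*When $P$ is also positive semidefinite,*

$$
\operatorname{Gap}(P)\ \ge\ \operatorname{Gap}(\bar P)\,\inf_{i\in I}\operatorname{Gap}(P_{[A_i]}). \tag{4}
$$

*Proof.* Let $G\subset L^2(\pi)$ consist of the functions that have mean zero and are constant on each piece. Let $H\subset L^2(\pi)$ consist of those that have mean zero on each piece. These subspaces are nonzero and orthogonal. Averaging over each piece shows that every function of mean zero lies in $G\oplus H$.

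Let $g\in G$ take the value $g_i$ on $A_i$. By the definition of $\bar\lambda$,

$$
\mathcal E(g)=\frac12\sum_{i,j}(g_i-g_j)^2\,\bar\pi(i)\bar P(i,j)\ \ge\ \bar\lambda\|g\|^2. \tag{5}
$$

Now let $h\in H$, and keep in (1) only the pairs $x,y$ that lie in a common piece. On these pairs $g$ cancels. Since staying in place contributes nothing to a Dirichlet form, the definition of $\lambda$ gives

$$
\mathcal E(g+h)\ \ge\ \sum_i\frac12\int_{A_i}\!\int_{A_i}(h(x)-h(y))^2\,\pi(dx)P(x,dy)\ \ge\ \sum_i\lambda\int_{A_i}h^2\,d\pi=\lambda\|h\|^2. \tag{6}
$$

We may assume $\bar\lambda>0$. Any unit vector $f$ of mean zero lies in the plane spanned by some unit vectors $g\in G$ and $h\in H$. In this orthonormal basis, the restriction of $\mathcal E$ to the plane has the matrix

$$
\begin{pmatrix}a&b\\ b&c\end{pmatrix}=\begin{pmatrix}\mathcal E(g)&\mathcal E(g,h)\\ \mathcal E(g,h)&\mathcal E(h)\end{pmatrix},
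$$

where $a\ge\bar\lambda>0$. Its eigenvalues $\mu_1\le\mu_2$ are the minimum and the maximum of $\mathcal E$ on the unit circle of the plane. Hence $0\le\mu_1\le\mathcal E(f)$ and $\mu_2\le M$, by (2). Using (5) and (6), we conclude that

$$
M\,\mathcal E(f)\ \ge\ \mu_1\mu_2\ =\ ac-b^2\ =\ \mathcal E(g)\;\mathcal E\Big(h-\frac ba\,g\Big)\ \ge\ \bar\lambda\,\lambda. \tag{7}
$$

Taking $M=2$ proves (3), and taking $M=1$ proves (4). $\square$

**Remarks.** Theorem 2.1 of [5] asserts (3) with constant $1/3$ and (4) with constant $1/2$, so both of its parts follow. In [5], the positive semidefinite case is quoted from [6]. The general case is obtained by applying the Caracciolo–Pelissetto–Sokal theorem to $V^{1/2}PV^{1/2}$, where $V=(\mathrm{Id}+P)/2$, and then using spectral mapping. The proof above treats both cases at once and needs no earlier decomposition theorem, operator square root, or spectral theory beyond dimension two. Qin [8] develops the Caracciolo–Pelissetto–Sokal approach into a general framework.

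The estimates (5) and (6) are standard; see Jerrum et al. [2]. The closest earlier argument is that of Miracle, Streib and Streib [7, Section 3], for finite chains. They use the same orthogonal splitting, which they take from the expander literature (see [10]), and they too arrive at a quadratic form in two variables. They separate $P$ into moves within and between pieces, estimate a cross term by the Cauchy–Schwarz inequality, and bound the resulting minimum. This gives them the constant $1/3$ for lazy chains, as well as the bound of [2]. Our contribution is to replace these steps by the single line (7), in which the cross term $b$ is never estimated.

The factor $c-b^2/a$ in (7) is a Schur complement. Liang and Zhu [3, Proposition 8.1] use Schur complements to prove a two-scale Poincaré inequality under an additional coupling hypothesis. In the more general setting of mixtures, Qin [9, Corollary 14] proves a bound of the form $\bar\lambda\lambda/(1+2\lambda)$ for positive semidefinite chains. He obtains the constant $1$ for the subclass of data augmentation chains, extending a result for proximal samplers that he credits to Chen et al. We do not know of an earlier statement of (3) or (4) in the present generality.

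The theorem of Jerrum et al. involves the escape probability

$$
\gamma=\sup_{i\in I}\ \operatorname*{ess\,sup}_{x\in A_i}P(x,A_i^c).
$$

We recover it by applying (7) to a smaller quadratic form.

**Theorem 2.2 (Disjoint Decomposition with Escape Probability).** *For a reversible chain $P$ and a partition as above with $\lambda>0$,*

$$
\operatorname{Gap}(P)\ \ge\ \frac{\bar\lambda\,\lambda}{\lambda+2\gamma}. \tag{8}
$$

*Proof.* Let $\mathcal E_{\rm out}$ be the part of the integral (1) coming from pairs $x,y$ in different pieces. By $(s-t)^2\le2s^2+2t^2$ and reversibility,

$$
\mathcal E_{\rm out}(f)\le 2\sum_i\int_{A_i}f(x)^2P(x,A_i^c)\,\pi(dx)\le2\gamma\|f\|^2 .
$$

Define a quadratic form on $G\oplus H$ by

$$
Q(g+h)=\mathcal E_{\rm out}(g+h)+\lambda\|h\|^2,\qquad g\in G,\ h\in H.
$$

It satisfies

$$
0\le Q(f)\le(\lambda+2\gamma)\|f\|^2,\qquad Q(g)=\mathcal E(g)\ge\bar\lambda\|g\|^2,\qquad Q(g+h)\ge\lambda\|h\|^2 .
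$$

These are the only properties of the quadratic form $\mathcal E$ used to derive (7), now with $M=\lambda+2\gamma$. Therefore $(\lambda+2\gamma)Q(f)\ge\bar\lambda\lambda$ for every unit vector $f\in G\oplus H$. Finally, $\mathcal E\ge Q$ by the second inequality in (6). $\square$

**Remark.** Suppose also that $\gamma>0$. Since $\lambda+2\gamma\le3\max\{\lambda,\gamma\}$, the bound (8) gives

$$
\operatorname{Gap}(P)\ \ge\ \min\Big\{\frac{\bar\lambda}3,\ \frac{\bar\lambda\lambda}{3\gamma}\Big\}\ \ge\ \min\Big\{\frac{\bar\lambda}3,\ \frac{\bar\lambda\lambda}{3\gamma+\bar\lambda}\Big\}.
$$

The last expression is the bound of [2, Theorem 1], stated for general state spaces in [5, Theorem 2.2].

## 3 Examples

In both examples we use the fact that a two-state chain with off-diagonal transition probabilities $r,s>0$ has gap $r+s$.

### 3.1 A Random Walk Attaining the Bounds

Let $P_1$ be the walk on the path $1-2-3-4$ that moves to a uniformly chosen neighbour. It is reversible with respect to $\pi_1=\frac16(1,2,2,1)$. Take the pieces $\{1,2\}$ and $\{3,4\}$.

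**Proposition 3.1.** *Equality holds in (3) for $P_1$, and in (4) for the positive semidefinite chain $(\mathrm{Id}+P_1)/2$. Hence neither constant in Theorem 2.1 can be increased.*

*Proof.* The vectors

$$
(1,1,1,1),\quad(2,1,-1,-2),\quad(2,-1,-1,2),\quad(1,-1,1,-1)
$$

are eigenvectors of $P_1$ with eigenvalues $1,\frac12,-\frac12,-1$. Thus $\operatorname{Gap}(P_1)=\frac12$. Each restriction chain has off-diagonal entries $1$ and $\frac12$, so $\lambda=\frac32$. Both off-diagonal entries of the projection chain equal $\frac13$, so $\bar\lambda=\frac23$. Hence both sides of (3) equal $\frac12$.

Passing to $(\mathrm{Id}+P_1)/2$ makes all eigenvalues nonnegative and halves each of the three gaps. Both sides of (4) then equal $\frac14$. $\square$

### 3.2 A Metropolis Algorithm on Two Intervals

We return to the example in [5, Section 3.2]. Fix $0<\beta\le\frac12$ and $0<p<1$. The target density equals $\beta$ on $A_1=[0,1)$ and $1-\beta$ on $A_2=[1,2)$. The proposal is uniform on the current interval with probability $1-p$, and uniform on the other interval with probability $p$. Call the resulting Metropolis chain $P_2$.

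**Proposition 3.2.** *The lower bounds on $\operatorname{Gap}(P_2)$ given by (3) and (8) are, respectively,*

$$
\frac{p(1-p)}{2(1-\beta)}\qquad\text{and}\qquad\frac{p(1-p)}{(1+p)(1-\beta)} .
$$

*In particular, the second is larger for every $0<p<1$.*

*Proof.* The chain leaves $A_1$ with probability $p$ and leaves $A_2$ with probability $p\beta/(1-\beta)$, wherever it starts in these intervals. So $\gamma=p$ and $\bar\lambda=p/(1-\beta)$. Each restriction chain draws a fresh uniform point with probability $1-p$ and otherwise stays in place, so $\lambda=1-p$. Substituting these values gives the two bounds. $\square$

**Remark.** Madras and Yuen showed that, for large $p$, their general bound beats that of Jerrum et al. in this example. Proposition 3.2 shows that this advantage disappears once the two bounds are sharpened to (3) and (8). Still, neither sharpened bound dominates the other: in Section 3.1 we have $\lambda+2\gamma=\frac52>2$, so there (3) is strictly better than (8).
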